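# Optimal Decompilation of Transformers to RASP without Linearizing Layer Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2026) translate GPT-2-style Transformers into the programming language D-RASP. Their theorem assumes that every layer norm acts linearly, and its programs grow exponentially with depth. We remove both limitations. Every model with $L$ layers and $H$ heads has an exact program of at most $3LH+3L+3$ lines, and each path variable of the earlier translation can be retained for two more lines. Our main technical result is a matching lower bound. For almost all weights, the least number of aggregations in an exact program is precisely $(L-1)H+1$. To go below this number at context size $T$, a program must store exponentially many constants or evaluate at least $T-2$ additional exponentials or logarithms per position for each aggregation saved. This holds for a class of elementwise operations that includes MLPs of any size and all primitives of the earlier work. For position-free programs that work at all lengths, we also show that exponential size is unavoidable without elementwise operations.

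## 1 Introduction

One way to explain a trained Transformer is to exhibit a program that computes the same function. RASP (Weiss et al., 2021) provides a language for such programs. Huang et al. (2026) introduced a softmax dialect, D-RASP, together with a pipeline that first translates a model exactly and then prunes the result. Hu (2026) has since applied this kind of pruning to pretrained language models.

The pipeline rests on Theorem 3.2 of Huang et al.: a Transformer has an equivalent D-RASP program from which its residual stream can be read off linearly. That theorem has two limitations. It needs the **Linear Layer Norm Assumption (LLNA)** to hold exactly, although five of the length-generalizing models in their experiments fail even its approximate form. It also creates a variable for every path through the network. A model with four layers and four heads yields 331,700 lines, or 16,201,616 once the MLPs are split.

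We strengthen the theorem and determine how far it can be strengthened. Our translation keeps layer norm as it is. It retains any chosen paths as separate variables and merges the others into one variable per head. With no paths retained, the four-layer, four-head model takes at most 63 lines.

The construction uses only linear algebra. The harder question is whether a different program, tailored to the weights at hand, could be much shorter. A model has finitely many inputs, so a program with freely chosen real constants might match it by coincidence. We show that for almost all weights this takes exponentially many constants. The proof moves the weights along a line and compares the number of algebraically independent functions that the model and the program can generate.

**Outline.** Section 2 recalls D-RASP and defines our cost measures. Section 3 gives the translation, and Section 4 the lower bounds. Sections 5–7 cover earlier work, scope and conclusions. Full proofs are in Appendices B–D.

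## 2 D-RASP and Elementary Programs

Fix an alphabet $\Sigma$ with $|\Sigma|\ge2$ and a context size $T$. An **activation variable** assigns a vector $v(i)$ to each position $i$ of the input $x$. The initial variables $\mathtt{token}(i)\in\mathbb R^{|\Sigma|}$ and $\mathtt{pos}(i)\in\mathbb R^T$ are the one-hot encodings of $x_i$ and $i$.

**Operations.** A `select` line defines a selector $\alpha(i,j)=v_q(i)^\top A\,v_k(j)$, or a key-only selector that is linear in $v_k(j)$. Given a sum $\alpha$ of selectors and a variable $u$, an `aggregate` line defines

$$v(i)=\frac{\sum_{j\le i}e^{\alpha(i,j)}u(j)}{\sum_{j\le i}e^{\alpha(i,j)}}.$$

An `element_wise_op` line defines $v(i)=f(v_1(i),\dots,v_r(i))$. The logits are a sum of `project` lines, each a linear image of one variable or a constant vector. The last line applies softmax or sigmoid. A program is **exact** for a model if their output probabilities agree on all inputs.

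**Elementary programs.** If $f$ is unrestricted, five lines compute any causal function (FAQ 1). A meaningful notion of size must therefore account for $f$.

**Definition 2.1.** A program is *elementary* if each $f$ is given by a finite circuit over its inputs and real constants, with gates

$$+,\quad-,\quad\times,\quad\div,\quad\sqrt{\ },\quad \mathbb I[\,\cdot>0],\quad\exp,\quad\log .$$

Gates return $0$ outside their domains. We write

- $G$ for the number of `aggregate` lines,
- $X$ for the total number of $\exp$ and $\log$ gates, and
- $S$ for the number of real constants, including tensor entries.

All other gates are free. The class contains layer norm, ReLU networks, and the entire primitive library of Huang et al. It also contains the activation of GPT-2, which costs one $\exp$ gate:

$$\phi(t)=\frac{t}{1+e^{-\psi(t)}},\qquad \psi(t)=2\sqrt{2/\pi}\,(t+0.044715\,t^3).\tag{1}$$

## 3 Decompilation Method

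We consider GPT-2-style models with $L$ layers, $H$ heads per layer, width $d$, head dimension $d_h$, and $m\ge1$ neurons per MLP. Appendix B.1 gives the equations. A model is *linearized* if its layer norms omit the division by the standard deviation. A model satisfying LLNA exactly coincides with a linearized one.

### 3.1 Step 1: A Translation of Linear Length

A *path* starts at `token`, `pos` or an MLP and continues through heads in strictly increasing layers. Let $\mathcal P$ be any set of $k\ge0$ paths that each contain a head. We require that deleting the last head of a path in $\mathcal P$ leaves a path in $\mathcal P$ or a path without heads.

**Theorem 3.1 (Translation without LLNA).** *For every GPT-2-style Transformer, with any activation $\phi$, and every such $\mathcal P$, there is an explicit D-RASP program with the same logits and the following properties.*

1. *It has at most $3LH+3L+2k+3$ lines, of which at most $LH+k$ are aggregations. Its tensors have size polynomial in $k$ and the size of the model.*
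2. *The residual stream after each sublayer is a linear function of its variables. Each aggregation uses the attention weights of a head of the model.*
3. *Each elementwise operation is a linear map, a layer of the model's neurons, or a normalization $s\mapsto\big((s^\top\Omega s+\epsilon)^{-1/2}s,\,1\big)$.*
4. *Each $p\in\mathcal P$ has its own variable $v_p$. If $p$ starts at `token` or `pos`, then $v_p(i)$ is a nonnegative vector indexed by tokens or positions. In a linearized model this vector is the path variable of Huang et al.*

The proof is in Appendix B. Layer norm rescales all contributions to the residual stream by a common scalar, which the Gram matrix of those contributions determines. One line per layer norm thus replaces LLNA.

To control the size, observe that a head transmits at most $d_h$ independent directions. Among the coordinates entering it outside $\mathcal P$, we choose at most $d_h$ representatives. We fold the others into them, with coefficients in $[-1,1]$, before aggregating. Each resulting coordinate inherits the name of its representative: a token, position, neuron or constant, followed by a sequence of heads. No variable is expressed in the basis of the residual stream.

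### 3.2 Step 2: Removing Further Aggregations

From now on $\phi$ is given by (1). Put

$$G^*=(L-1)H+1 .$$

**Theorem 3.2.** *For every model and every integer $G$ with $L\le G\le G^*$, there is an exact elementary program with $G$ aggregations, polynomially many constants, and*

$$X\le Lm+(T-1)(G^*-G).$$

The first-layer heads see only tokens and positions, so one histogram serves all of them. In a later layer, one head can collect the keys and values of the others, which are then evaluated elementwise. Appendix B.3 has the details.

## 4 Results on Optimality

### 4.1 The translation is optimal for almost all weights

Call an elementary program **non-tabulating** if

$$L(HT+m)\,S+|\Sigma|^2T^2<|\Sigma|^{T-1}.\tag{2}$$

Some such condition is needed, since a table of all outputs has fewer than $2|\Sigma|^{T+1}$ entries. The programs of Theorem 3.2 satisfy (2) once $T$ exceeds a threshold logarithmic in the other dimensions.

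**Theorem 4.1 (Lower bound).** *Fix an architecture with $L\ge2$, $d\ge5$ and $T\ge3$. For all weights outside a set of Lebesgue measure zero, every exact, non-tabulating elementary program with $1\le G\le G^*$ aggregations satisfies*

$$X\ \ge\ Lm+(T-2)(G^*-G).$$

The program may depend on the weights in any way. It may use `pos`, and it need not reproduce any internal quantity of the model.

**Corollary 4.2.** *In this setting, let $T$ exceed the threshold above. For almost all weights, the least number of aggregations among exact, non-tabulating elementary programs with $X<Lm+T-2$ is exactly $(L-1)H+1$. At that number of aggregations, the least value of $X$ is exactly $Lm$.*

*Proof.* Combine Theorems 3.2 and 4.1. A program with $G=0$ can be padded with an unused aggregation. ∎

At the dimensions of GPT-2 small ($L=H=12$, $m=3072$, $T=1024$), the optimum is 133 aggregations and 36,864 exponentials. Each aggregation saved, down to twelve, costs between 1,022 and 1,023 additional $\exp$ or $\log$ gates.

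Appendix C proves Theorem 4.1. Along almost every line in weight space, the outputs and their derivatives carry one independent function per neuron and string. They carry $|w|-1$ more per string $w$ and head above the first layer. A program obtains at most one such function per string from each $\exp$ or $\log$ gate, and at most $|w|-1$ from each aggregation. Its constants contribute little, because all strings share them.

### 4.2 Are merging and normalization needed?

The next result concerns models without position embeddings and agreement at all input lengths.

**Theorem 4.3.** *Let $\Sigma=\{\mathtt a,\mathtt b\}$.*

1. *For all $L,H$ there is a position-free linearized model of width 3, with zero MLPs, for which every exact program using neither `pos` nor `element_wise_op` has at least $(H+1)^L-1$ aggregations.*
2. *There is a position-free one-layer model whose outputs are not those of any position-free linearized model, of any size.*

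The bound in part 1 equals the number of token paths that contain a head, so the translation of Huang et al. attains it after irrelevant lines are deleted. Linear elementwise maps reduce the count to $LH$ by Theorem 3.1. Part 2 shows that dropping LLNA admits new functions. The proof is in Appendix D.

## 5 Related Work

**Exact representations of Transformers.** The closest work is Huang et al. (2026), from which we take the language and the linear decomposition of the residual stream. Path expansions go back to Elhage et al. (2021). Treating layer norm as a scalar shared by all summands is standard in attribution (Kobayashi et al., 2021; Oh and Schuler, 2023). Our choice of representatives is the maximal-volume rule (Goreinov and Tyrtyshnikov, 2001). Hu (2026) writes aggregations with several value sources, in pruned programs that approximate the model. Salishev et al. (2026) compile blocks with layer norm exactly into feedforward graphs, one for each context size.

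**Lower bounds for attention.** Saha et al. (2026) show that evaluating $LH$ heads separately is essentially optimal. Their bounds hold under SETH for small width, and for arithmetic circuits with $\exp$ and $\log$ gates for large width. Those circuits take real vectors and the weights as inputs. The bounds of Salishev et al. also concern real inputs. In our setting the weights are fixed, the inputs form a finite set, arithmetic is free, and the count is exact. Rajaraman et al. (2026) bound the number of heads that a single layer needs for Boolean functions.

**Algebraic methods.** Transcendence degree is a classical source of complexity bounds (Bürgisser et al., 1997). Our argument with derivations is a special case of the differential algebra of exponentials (cf. Kolchin, 1968). The theorem of Ax (1971), or its elementary case, has been applied to attention by Marcotte and Bruna (2026) for interpolation and by Konda (2026) for identifiability.

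## 6 Discussion

Theorem 3.1 lets a decompiler start from an exact program of polynomial size and expose paths one at a time. We have not tested whether the models that fail LLNA then prune to readable programs.

Theorem 4.1 shows that, for generic weights, substantial pruning must give up exactness. This is consistent with the short programs of Huang et al., which only have to match the predicted tokens on 90% of inputs. Our lower bounds concern exact real arithmetic and say nothing about approximate agreement. An almost-everywhere statement also does not certify any particular floating-point checkpoint. Finally, we do not know whether Theorem 4.3 extends to programs or models that use positions.

## 7 Conclusion

Exact decompilation into D-RASP needs neither linear layer norms nor exponential size. It takes $O(LH)$ lines, and for almost all weights $(L-1)H+1$ aggregations are necessary and sufficient in the sense of Corollary 4.2. The corresponding count for approximate programs remains open.

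## A FAQ

1. *Why restrict the elementwise operations?* Aggregate `token` with the key-only scores $\alpha(i,j)=j\log2$. Together with $\mathtt{pos}(i)$, the result determines the whole prefix, so one unrestricted $f$ can return any desired logits. This five-line program explains nothing.

2. *Why not store the residual stream in a single variable?* That also gives $O(LH)$ lines, but it discards the token and position bases on which interpretation relies. Theorem 3.1 keeps them.

3. *Does Theorem 4.1 cover competing Transformers?* Yes. Apply Theorem 3.2 to the competitor, and suppose the resulting program satisfies (2). If the competitor is exact and has at most $Lm$ neurons, it needs at least $(L-1)H$ heads above its first layer, whatever its depth.

## B D-RASP Construction

### B.1 Notation for Transformers

Fix $\epsilon>0$ and let $J=I-\mathbf 1\mathbf 1^\top/d$. Each layer norm has its own diagonal matrix $\Gamma$ and vector $\beta$:

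$$\mathrm{LN}(y)=\rho(y)\,\Gamma Jy+\beta,\qquad \rho(y)=(\|Jy\|^2/d+\epsilon)^{-1/2}.$$

In a linearized model, $\rho\equiv1$. The residual stream starts as $y(i)=E\,\mathtt{token}(i)+P\,\mathtt{pos}(i)$. Write $\hat y$ for the layer norm of the current stream. Each layer performs the two updates

$$y(i)\leftarrow y(i)+b_0+\sum_{h}\sum_{j\le i}a^h_{ij}V_h\hat y(j),\qquad y(i)\leftarrow y(i)+W_2\,\phi(W_1\hat y(i)+b_1)+b_2 .$$

Here $a^h_{ij}$ is the softmax over $j\le i$ of the scores $(Q_h\hat y(i)+q_h)^\top K_h\hat y(j)$. The matrix $V_h$ is the product of a $d\times d_h$ output matrix and a $d_h\times d$ value matrix. Key biases cancel in the softmax, and value biases are absorbed into $b_0$. The logits are $U\,\mathrm{LN}(y(i))$.

The *weights* $\vartheta$ are the entries of all these parameters, with $V_h$ given by its two factors and $U$ untied from $E$. They range over a Euclidean space.

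### B.2 Proof of Theorem 3.1

We maintain a list of variables. Let $s(i)$ be their concatenation at position $i$, followed by a constant $1$. We also maintain a matrix $C$ such that

$$y(i)=C\,s(i).\tag{3}$$

Initially the list is $(\mathtt{token},\mathtt{pos})$ and $C=[E\mid P\mid0]$.

**Layer norm.** Put $\Omega=C^\top JC/d$. Since $J$ is an orthogonal projection, (3) gives $\rho(i):=\rho(y(i))=(s(i)^\top\Omega s(i)+\epsilon)^{-1/2}$. One elementwise line computes $\hat s(i)=(\rho(i)s(i),1)$, with $\rho\equiv1$ for a linearized model. Then

$$\hat y(i)=\hat C\hat s(i),\qquad \hat C=[\Gamma JC\mid\beta].$$

Let $e$ be the unit vector that selects the last coordinate of $\hat s$.

**Selectors.** For each head $h$ of the current layer, add

$$\alpha_h=\mathtt{select}\big(\mathtt q=\hat s,\ \mathtt k=\hat s,\ \mathtt{op}=(Q_h\hat C+q_he^\top)^\top K_h\hat C\big).$$

This is the score of $h$. The output of $h$ is

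$$V_h\beta+M_h\sum_{j\le i}a^h_{ij}\,\rho(j)s(j),\qquad M_h=V_h\Gamma JC.\tag{4}$$

**Retained paths.** Suppose that the extension $ph$ of a path $p$ by $h$ lies in $\mathcal P$. Then $v_p$ is already in the list. One linear line extracts the block $\rho v_p$ from $\hat s$. A second line defines $v_{ph}=\mathtt{aggregate}(\alpha_h,\rho v_p)$. Its coefficient in (4) is the block of columns of $M_h$ belonging to $v_p$.

**Merged coordinates.** Let $r$ consist of the remaining coordinates of $s$, and let $M$ consist of the corresponding columns of $M_h$. If $M=0$, nothing more is needed.

Otherwise choose a set $B$ of $\operatorname{rank}M\le d_h$ columns that span a parallelepiped of maximal volume, and write $M=M_B\Lambda$. The columns of $\Lambda$ indexed by $B$ form the identity. Exchanging a chosen column for another multiplies the volume by the absolute value of the corresponding entry of $\Lambda$, so all entries lie in $[-1,1]$. (Any column basis suffices for correctness.)

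One linear line computes $\Lambda(\rho r)$ from $\hat s$. A second defines $z_h=\mathtt{aggregate}(\alpha_h,\Lambda(\rho r))$. By linearity, $r$ contributes $M_Bz_h(i)$ to (4).

After treating all heads of the layer, append the variables $v_{ph}$ and $z_h$ to the list and their coefficient matrices to $C$. Add $b_0+\sum_hV_h\beta$ to the column of the constant. This restores (3).

**MLP.** After a normalization line, define $v_{\mathrm{mlp}_l}=\phi((W_1\hat C+b_1e^\top)\hat s)$. Append it with coefficient $W_2$, and add $b_2$ to the column of the constant. Again (3) holds.

**Output.** Add a normalization line, the line $\mathtt{project}(\hat s,U\hat C)$, and the prediction line.

Apart from retained paths, each layer uses at most $3H+3$ lines. Each retained path uses two, and the output uses three. No variable has dimension above

$$2+|\Sigma|+T+L(m+Hd_h)+k\max(|\Sigma|,T,m).$$

This proves part 1. Part 2 follows from (3), because the constant $1$ is the sum of the entries of `token`. Part 3 holds by construction.

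For part 4, we have $v_{ph}(i)=\sum_ja^h_{ij}\rho(j)v_p(j)$. This preserves the index set and nonnegativity. When $\rho\equiv1$, it is the recursion that defines the path variables of Huang et al. ∎

### B.3 Proof of Theorem 3.2

Start from the program above with $\mathcal P=\emptyset$, padded if necessary to one aggregation per head. It is elementary with $X=Lm$.

Aggregate $\mathtt{token}\otimes\mathtt{pos}$ uniformly. At position $i$, entry $(\sigma,j)$ of the result is $1/i$ if $j\le i$ and $x_j=\sigma$, and is $0$ otherwise. In the first layer, a score depends only on $(x_i,i,x_j,j)$ and a value only on $(x_j,j)$. Store the values and the exponentiated scores as constants. Each first-layer $z_h(i)$ is then a rational function of the histogram, $\mathtt{token}(i)$ and $\mathtt{pos}(i)$. This leaves $G^*$ aggregations and adds no $\exp$ gate.

In a later layer, keep one head $h_0$ and extend its value vector by $\mathtt{pos}\otimes\hat s$. The result at position $i$ contains $a^{h_0}_{ij}\hat s(j)$ for every $j\le i$. The last coordinate of this block is $a^{h_0}_{ij}>0$, so division recovers $\hat s(j)$. For $j>i$ the same division returns $0$, which supplies the causal mask.

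Any other head $h$ of that layer can now be evaluated elementwise with the $T-1$ gates $\exp(\alpha_h(i,j)-\alpha_h(i,1))$, $2\le j\le T$. Do this for $G^*-G\le(L-1)(H-1)$ heads. The number of constants stays polynomial. ∎

## C Proof of Theorem 4.1

Put $R=(L-1)H$ and fix distinct tokens $\mathtt a,\mathtt b$. Let $\mathcal W$ be the set of strings of length at most $T$ that start with $\mathtt a$. Define

$$\omega_0=|\mathcal W|,\qquad \omega_1=\sum_{w\in\mathcal W}(|w|-1),\qquad \kappa_w=R(|w|-1)+Lm,\qquad \kappa=L(HT+m).$$

Then $\kappa_w\le\kappa$. Moreover,

$$\sum_w(T-|w|)=\sum_{t=1}^{T-1}\#\{w\in\mathcal W:|w|\le t\}\le\sum_{t=1}^{T-1}|\Sigma|^t\le\omega_0 .$$

Hence

$$\omega_0\ge|\Sigma|^{T-1},\qquad\omega_1\ge(T-2)\,\omega_0.\tag{5}$$

Let $\Delta_w(\vartheta)$ be the logit of $\mathtt b$ minus the logit of $\mathtt a$ at the last position of $w$. The output probabilities determine it. Since $\epsilon>0$, it is real-analytic on the whole weight space.

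### C.1 Independent functions generated by the model

**Lemma C.1.** *For almost every pair $(\vartheta_0,\vartheta_1)$, the $R\omega_1+Lm\,\omega_0$ functions*

$$\frac{d^j}{d\tau^j}\Delta_w(\vartheta_0+\tau\vartheta_1),\qquad w\in\mathcal W,\quad 0\le j<\kappa_w,\tag{6}$$

*are algebraically independent over $\mathbb R(\tau)$.*

*Proof.* We prove the claim for explicit functions $Y_w$, and then transfer it to almost every line.

**Step 1: The functions $Y_w$.** Number the tokens by a bijection $\iota:\Sigma\to\{1,\dots,|\Sigma|\}$. Choose positive reals $\eta_1,\dots,\eta_T,\xi_1,\dots,\xi_T$ that are algebraically independent over $\mathbb Q$. Put

$$D_w=\sum_{j\le|w|}\iota(w_j)\eta_j,\qquad f_w=\frac1{D_w}\sum_{j\le|w|}\iota(w_j)\eta_j\xi_j .$$

Choose reals $\lambda_1,\dots,\lambda_R,\mu_1,\dots,\mu_{Lm}$ such that the numbers $\lambda_r$ and $\psi'(0)\mu_t$ are jointly linearly independent over the countable field $\mathbb Q(\eta,\xi)$. Write $u\prec w$ if $u$ is a nonempty proper prefix of $w$. Define

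$$\theta_{r,w,u}=e^{\tau\lambda_rf_w(f_u-f_w)}\quad(u\prec w),\qquad \theta_{t,w}=e^{-\psi(\tau\mu_tf_w)},$$

$$Y_w=\sum_{r=1}^R\frac{f_w+\sum_{u\prec w}f_u\theta_{r,w,u}}{1+\sum_{u\prec w}\theta_{r,w,u}}+\sum_{t=1}^{Lm}\frac{\tau\mu_tf_w}{1+\theta_{t,w}}.\tag{7}$$

Exactly $\kappa_w$ of the functions $\theta$ belong to $w$.

**Step 2: All the $\theta$ are algebraically independent over $\mathbb R(\tau)$.** For relations with rational coefficients, we may treat $\eta,\xi$ as indeterminates. The linear forms $D_w$ are distinct and have the same coefficient of $\eta_1$, so no two are proportional.

For $|w|\ge2$, the form $D_w$ does not divide the numerator of $f_w$, as the coefficient of $\xi_1$ shows. Thus $f_w$ has a simple pole along $D_w=0$, and no other $f_u$ has a pole there. Since $f_{\mathtt a}=\xi_1\ne0$, the $f_w$ are linearly independent over $\mathbb Q$.

The products $f_w(f_u-f_w)$, $u\prec w$, are also linearly independent over $\mathbb Q$. Suppose that $\sum c_{w,u}f_w(f_u-f_w)=0$, and take a longest $w$ with some $c_{w,u}\ne0$. Only the terms with first index $w$ can have a pole along $D_w=0$. The double pole must cancel, so $\sum_uc_{w,u}=0$. The simple pole must cancel too, so $\sum_uc_{w,u}f_u$ vanishes along $D_w=0$. This sum does not involve $\eta_{|w|}$, whereas $D_w$ does. It is therefore identically zero, contradicting the independence of the $f_u$.

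The exponents of the $\theta$ are polynomials in $\tau$ without constant term. By the choice of $\lambda_r$ and $\mu_t$, their coefficients of $\tau$ are linearly independent over $\mathbb Q$. Distinct monomials in the $\theta$ are therefore exponentials of distinct polynomials without constant term. Comparing growth as $\tau\to+\infty$ shows that these are linearly independent over $\mathbb R(\tau)$.

**Step 3: The derivatives $Y_w^{(j)}$, $j<\kappa_w$, are algebraically independent.** Fix $w$ and rename its exponentials $\theta_1,\dots,\theta_{\kappa_w}$. Consider

$$F_0=\mathbb R(\tau,Y_w,Y_w',\dots)\ \subseteq\ F=\mathbb R(\tau,\theta_1,\dots,\theta_{\kappa_w}).$$

The derivations $\partial_i=\theta_i\,\partial/\partial\theta_i$ of $F$ over $\mathbb R(\tau)$ commute with $d/d\tau$, as one checks on the generators.

Suppose $F$ is not algebraic over $F_0$. Then some nonzero derivation of $F$ vanishes on $F_0$. It has the form $\partial_\zeta=\sum_i\zeta_i\partial_i$ with $\zeta_i\in F$. Choose $\zeta$ of minimal support, scaled so that one entry is $1$. The field $F_0$ is closed under $d/d\tau$, so the commutator $[d/d\tau,\partial_\zeta]=\partial_{\zeta'}$ also vanishes on $F_0$. The vector $\zeta'$ has smaller support than $\zeta$. Hence $\zeta'=0$, and $\zeta$ is a real vector.

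By Step 2, $\partial_\zeta Y_w=0$ is an identity of rational functions in independent variables $\theta$. Expand it at $\theta=0$ using (7). Its linear part is

$$\sum_{r,u}\zeta_{r,u}(f_u-f_w)\,\theta_{r,w,u}-\sum_t\zeta_t\,\tau\mu_tf_w\,\theta_{t,w}.$$

All the factors $f_u-f_w$ and $\tau\mu_tf_w$ are nonzero. Thus $\zeta=0$, a contradiction.

So $F_0$ has transcendence degree $\kappa_w$ over $\mathbb R(\tau)$. If one derivative of $Y_w$ is algebraic over $\mathbb R(\tau)$ and the lower derivatives, differentiating its minimal polynomial shows that all higher derivatives are algebraic over that field too. Therefore $Y_w,\dots,Y_w^{(\kappa_w-1)}$ is a transcendence basis of $F$ over $\mathbb R(\tau)$.

Now let $w$ vary. The $\sum_w\kappa_w$ independent functions $\theta$ are algebraic over the field generated by $\mathbb R(\tau)$ and these $\sum_w\kappa_w$ derivatives. The derivatives are therefore jointly independent.

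**Step 4: The $Y_w$ are limits of model outputs.** Since $d\ge5$, there are orthonormal vectors $e_1,\dots,e_4$ orthogonal to $\mathbf1$. For $\delta>0$, give every layer norm the parameters $\Gamma=(\sqrt\epsilon/\delta)I$ and $\beta=0$. For $y\perp\mathbf1$,

$$\mathrm{LN}(\delta y)=\big(1+\delta^2\|y\|^2/(d\epsilon)\big)^{-1/2}\,y.\tag{8}$$

Choose the other weights as follows, setting all unspecified ones to zero.

- Token $\sigma$ has embedding $\delta\log\iota(\sigma)\,e_1$. Position $j$ has embedding $\delta(\log\eta_j\,e_1+\xi_je_2)$.
- One first-layer head has score $e_1^\top\hat y(j)$, using its query bias, and $V=\delta e_3e_2^\top$.
- The $r$-th head above the first layer has score $\tau\lambda_r(e_3^\top\hat y(i))(e_3^\top\hat y(j))$ and $V=\delta e_4e_3^\top$. The factor $\tau\lambda_r$ is placed in its query matrix.
- The $t$-th of the $Lm$ neurons has input weights $\tau\mu_te_3^\top$ and output weights $\delta e_4$.
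- Row $\mathtt b$ of $U$ is $e_4^\top$.

For each $\delta$, this is a line in weight space with parameter $\tau$. After dividing the residual stream by $\delta$, the forward pass depends on $\delta$ only through the factor in (8). The logit differences therefore extend to analytic functions of $(\tau,\delta)\in\mathbb R^2$.

At $\delta=0$, the first head writes $f_w$ in direction $e_3$. The later heads and the neurons add the terms of (7) in direction $e_4$. The logit difference is then $Y_w$.

**Step 5: Almost every line.** Fix a degree bound. Form a matrix with one row for each monomial of at most that degree in $\tau$ and the functions (6). The row lists the Taylor coefficients of the monomial at $\tau=0$. All entries are analytic in $(\vartheta_0,\vartheta_1)$.

By Step 3, the corresponding matrix for the $Y_w$ has a nonzero maximal minor. By Step 4, the same minor is nonzero for the line with sufficiently small $\delta$. It is thus a nonzero analytic function of $(\vartheta_0,\vartheta_1)$, and vanishes only on a null set. Outside that set, there is no relation of at most the given degree. Take the union of these null sets over all degree bounds. ∎

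### C.2 Independent functions generated by a program

*Definable* means first-order definable, with real parameters, in $(\mathbb R,+,\times,<,\exp)$. This structure is o-minimal (Wilkie, 1996). We use three standard consequences (van den Dries, 1998).

- **(O1)** A definable subset of a Euclidean space has an interior point or has measure zero.
- **(O2)** Every definable family of nonempty sets has a definable choice function.
- **(O3)** The germs at $0^+$ of definable real functions form a field closed under differentiation. Each germ is positive, negative or zero.

A *skeleton* is an elementary program whose $S$ constants are left as variables $c$. There are countably many skeletons. Every intermediate value of a skeleton on a given input is a definable function of $c$. Let $\tilde\Delta_w(c)$ be its logit difference at the last position of $w$.

**Lemma C.2.** *Consider a skeleton with $G\ge1$, and let $c(\tau)$ be definable for small $\tau>0$. The germs $\frac{d^j}{d\tau^j}\tilde\Delta_w(c(\tau))$, for $w\in\mathcal W$ and $0\le j<\kappa$, generate a field of transcendence degree over $\mathbb R(\tau)$ at most*

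$$\kappa S+X\omega_0+(G-1)\,\omega_1+|\Sigma|^2T^2.$$

*Proof.* The value of a variable at a position depends only on the prefix ending there. It therefore suffices to consider the last position $i=|w|$ of each $w\in\mathcal W$. Write each aggregation of a variable $u$ as

$$\frac{u(1)+\sum_{j=2}^i\chi_j\,u(j)}{1+\sum_{j=2}^i\chi_j},\qquad\chi_j=e^{\alpha(i,j)-\alpha(i,1)}.$$

Let $F_n$ be the field of germs generated over $\mathbb R(\tau)$ by $c,c',\dots,c^{(n)}$ and all intermediate values up to the logits, including the $\chi_j$.

By (O3), each comparison gate has a constant germ. Each $\div$, $\sqrt{\ }$ or $\log$ gate either has the zero germ or is applied in the interior of its domain. In evaluation order, every intermediate value is thus algebraic over the field generated by $\mathbb R$, $c$ and the earlier values, except possibly the following.

- The outputs of $\exp$ and $\log$ gates. There are at most $X\omega_0$ of these.
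- The $\chi_j$ of all aggregations but the first. There are at most $(G-1)\omega_1$ of these.
- The $\chi_j$ of the first aggregation. Its selectors read only elementwise functions of `token` and `pos`, and $w_1=\mathtt a$. So $\chi_j$ depends only on $(i,w_i,j,w_j)$, giving at most $|\Sigma|^2T^2$ distinct germs.

The constants and their derivatives of order below $\kappa$ add at most $\kappa S$. Hence the stated bound holds for $F_{\kappa-1}$.

By the chain rule and induction in evaluation order, the derivative of every intermediate value lies in $F_1$. Differentiation therefore maps $F_n$ into $F_{n+1}$. The outputs lie in $F_0$, so their derivatives of order below $\kappa$ lie in $F_{\kappa-1}$. ∎

### C.3 Completing the proof

Fix a skeleton satisfying (2) with $1\le G\le G^*$. The set

$$Z=\{\vartheta:\ \exists c\ \ \tilde\Delta_w(c)=\Delta_w(\vartheta)\text{ for all }w\in\mathcal W\}$$

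is definable. It contains all weights that have an exact program with this skeleton. Since there are countably many skeletons, it suffices to prove the bound on $X$ whenever $Z$ is not null.

In that case $Z$ has an interior point by (O1). Choose $(\vartheta_0,\vartheta_1)$ as in Lemma C.1 with $\vartheta_0$ in the interior of $Z$. By (O2), there is a definable $c(\tau)$ such that

$$\tilde\Delta_w(c(\tau))=\Delta_w(\vartheta_0+\tau\vartheta_1)$$

for all $w\in\mathcal W$ and all small $\tau>0$. The functions (6) are analytic, so their germs at $0^+$ remain algebraically independent. Lemmas C.1 and C.2 give

$$R\omega_1+Lm\,\omega_0\le\kappa S+X\omega_0+(G-1)\omega_1+|\Sigma|^2T^2 .$$

By (2) and (5), we have $\kappa S+|\Sigma|^2T^2<\omega_0$. Since $G^*=R+1$,

$$(X-Lm+1)\,\omega_0>(G^*-G)\,\omega_1\ge(G^*-G)(T-2)\,\omega_0 .$$

Divide by $\omega_0$. All remaining quantities are integers, so $X\ge Lm+(T-2)(G^*-G)$. ∎

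## D Proof of Theorem 4.3

We use two published results.

**Ax's theorem** (Ax, 1971). If $g_1,\dots,g_r\in z\,\mathbb C[[z]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(z,g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})$ has transcendence degree at least $r$ over $\mathbb C(z)$.

**Independence of hyperlogarithms** (Deneufchâtel et al., 2011; Panzer, 2015, Lemma 3.3.5). For words $p$ over a finite set of positive reals, define $I_\emptyset=1$ and $I_{\gamma p}(t)=\int_0^tI_p(s)\,\frac{ds}{s+\gamma}$. The functions $I_p$ are linearly independent over $\mathbb C(t)$.

**Lemma D.1.** *Let finitely many power series be built successively from $z$ and real constants by ring operations, division by series with nonzero constant term, and $\exp$. There are series $\theta_1,\dots,\theta_r$, algebraically independent over $\mathbb R(z)$, such that each exponential used equals its constant term times a Laurent monomial in $\theta$. In particular, all the series lie in $\mathbb R(z,\theta)$.*

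*Proof.* As $g$ ranges over the arguments of $\exp$, the series $g-g(0)$ generate a free abelian group of finite rank. Take a basis $g_1,\dots,g_r$ and put $\theta_i=e^{g_i}$. Each exponential then has the stated form. Hence all the series, and with them the $g_i$, lie in $\mathbb R(z,\theta)$. Ax's theorem now gives the independence of the $\theta_i$. ∎

### D.1 Proof of part 1

**The model.** Use two orthonormal directions in $\mathbf1^\perp$, both initialized to $\mathbb I[x_i=\mathtt b]$. The first is never changed. Give the $LH$ heads distinct numbers $\gamma_h>0$. Using the first coordinate, head $h$ assigns score $-\log\gamma_h$ to each $\mathtt b$ and $0$ to each $\mathtt a$. It averages the second coordinate and adds the result to that coordinate. The logit difference is the final value of the second coordinate.

On the input $\mathtt a^n\mathtt b^\ell$, number the $\mathtt b$ positions $1,\dots,\ell$. On sequences that vanish at the $\mathtt a$ positions, a head with parameter $\gamma$ acts by

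$$(B_\gamma g)(i)=\frac1{\gamma n+i}\sum_{j=1}^ig(j).$$

Put $B_\emptyset=\mathrm{id}$ and $B_{\gamma p}=B_\gamma B_p$. The model's last logit difference is $\sum_{p\in\Pi}(B_p1)(\ell)$. Here $\Pi$ consists of the $(H+1)^L$ distinct words obtained by choosing at most one head per layer, listed from the top layer down.

**Freezing the selectors.** Consider an exact program without `pos` or elementwise operations. Each of its activation variables is a probability vector $(1-g_v,g_v)$, with $g_v=0$ at the $\mathtt a$ positions. Fix $\ell$ and put $z=1/n$. If $v$ aggregates $u$, then

$$g_v(i)=\frac{z\sum_{j=1}^i\chi_{ij}\,g_u(j)}{1+z\sum_{j=1}^i\chi_{ij}},\qquad\chi_{ij}=e^{\alpha(i,j)-\alpha(i,0)},\tag{9}$$

where $0$ denotes any $\mathtt a$ position. The exponents are polynomials in the values of earlier variables. All these quantities are therefore convergent power series of the kind in Lemma D.1.

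At $z=0$ every aggregated $g_v$ vanishes, while $g_{\mathtt{token}}=1$ at the $\mathtt b$ positions. Hence $\chi_{ij}(0)$ is a positive number $1/\gamma_v$ that does not depend on $i$, $j$ or $\ell$.

By Lemma D.1, each $\chi_{ij}$ is $1/\gamma_v$ times a Laurent monomial in $\theta$. Substituting these expressions into (9) writes the program's logit difference as a rational function $\Phi(z,\theta)$. All its denominators are positive when $z\ge0$ and all $\theta_i>0$.

The model's logit difference is rational in $z$. The two agree at $z=1/n$ for all large $n$, and hence as power series. Since the $\theta_i$ are algebraically independent, the identity persists when we set them all to $1$. This turns (9) into $g_v=B_{\gamma_v}g_u$.

Define $p(\mathtt{token})=\emptyset$, and $p(v)=\gamma_v\,p(u)$ when $v$ aggregates $u$. The projections supply constants $c_0,c_v$, independent of $n$ and $\ell$, such that

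$$c_0+\sum_{v\text{ aggregated}}c_v\,(B_{p(v)}1)(\ell)=\sum_{p\in\Pi}(B_p1)(\ell)\qquad\text{for all }n,\ell\ge1.\tag{10}$$

**Independence of the paths.** Let $n\to\infty$ with $\ell/n\to t>0$. All values of $B_p1$ lie in $[0,1]$. Induction and dominated convergence give $(B_p1)(\ell)\to b_p(t)$, where

$$b_\emptyset=1,\qquad b_{\gamma p}(t)=\frac1{t+\gamma}\int_0^tb_p(s)\,ds.$$

We have $b_\gamma-1=-\gamma/(t+\gamma)=-\gamma I_\gamma'$. Prepending letters one at a time yields

$$b_{p\gamma}-b_p=-\gamma\,I'_{p\gamma}.\tag{11}$$

A real linear relation $c+\sum_{q\ne\emptyset}c_qI_q'=0$ integrates to $ct+\sum_qc_qI_q=0$. It is therefore trivial, by the independence of hyperlogarithms. By (11), the $b_p$ arise from $1$ and the $I'_q$ through a triangular transformation with nonzero diagonal. So the $b_p$ are linearly independent over $\mathbb R$.

Taking limits in (10) now shows that each nonempty $p\in\Pi$ equals $p(v)$ for some aggregated variable $v$. There are $(H+1)^L-1$ such words. ∎

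### D.2 Proof of part 2

Take $d=3$, orthonormal $e_1,e_2\perp\mathbf1$, and $\Gamma=I$, $\beta=0$ in all layer norms. Embed $\mathtt a$ as $0$ and $\mathtt b$ as $e_1$. Use one uniform head with $V=\rho(e_1)^{-1}e_2e_1^\top$ and a zero MLP. Read the logit difference in direction $e_2$.

On $\mathtt a^n\mathtt b$, with $z=1/n$ and $f=z/(1+z)$, the last logit difference is

$$f\,\big((1+f^2)/3+\epsilon\big)^{-1/2}.$$

This function is algebraic over $\mathbb R(z)=\mathbb R(f)$. It is not rational, because $f^2+1+3\epsilon$ has simple complex roots.

Now consider any position-free linearized model on the same input. Its states at the $\mathtt a$ positions are all equal and do not depend on $n$. At the last position, each head returns $(v_0+z\chi v_1)/(1+z\chi)$. Here $v_0,v_1$ are the values at an $\mathtt a$ position and at the last position, and $\chi$ is the exponential of their score difference. Together with (1), this shows that Lemma D.1 applies, so the logit difference lies in $\mathbb R(z,\theta)$.

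In this purely transcendental extension, every element algebraic over $\mathbb R(z)$ is rational. The two power series therefore differ, and the models disagree on $\mathtt a^n\mathtt b$ for all sufficiently large $n$. ∎
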